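# Turning points in the time-optimal problem with control in a half-disc and an external cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time-optimal problem for a car that can drive forward and rotate on the spot. The two motions are weighted by smooth positive functions $A$ and $C$ of position and direction, with $\inf A>0$. For constant weights, optimal trajectories in the plane are known to rotate on the spot only at their ends. We ask which weights preserve this property. In the plane, it holds for every $A$ if and only if $C$ is invariant under reversal of direction and satisfies one linear partial differential equation, a dual form of Hamel's equation. Solutions of sublinear growth do not depend on position, whereas position-dependent solutions of linear growth exist. In dimension at least three, the property holds exactly when $C$ is constant. For planar weights $C$ that depend only on position, we obtain a sharp inequality between the angle of a corner and the direction of $\nabla C$.

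Bibliography: 13 titles.

## 1. Introduction

Shortest paths for a car with bounded turning radius were described by Dubins [1] and, with a reverse gear, by Reeds and Shepp [2]. Allowing rotation on the spot leads to the sub-Riemannian problem on $\mathrm{SE}(2)$ solved by Sachkov [3]. Duits, Meesters, Mirebeau and Portegies [4] removed the reverse gear from this model, so that the control lies in a half-disc. Mashtakov [5] integrated the extremals of the resulting problem, and Mashtakov and Sachkov [6] considered circular sectors of controls.

The model of [4] contains two weights, $A$ for driving and $C$ for rotating, which together form the *external cost*. For constant weights in the plane, an optimal trajectory rotates on the spot only at its beginning and end; see [4, Theorem 3] and [5, Theorem 4]. For weights computed from images, rotations are also observed in the middle of trajectories [4], [5, §2], [7]. We call such rotations *interior turns*. The rigorous results on their location that we know of concern constant weights, which is also the setting of the recent account [8, Remark 6].

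This suggests a question: **which external costs produce no interior turns?** One might expect turns to require strong contrast in the cost, so that all nearly constant costs would qualify. This is false.

Let the weights be smooth and positive, with $\inf A>0$. In the plane, put
$$n=(\cos\theta,\sin\theta),\quad n^\perp=(-\sin\theta,\cos\theta),\qquad X_1=n\cdot\nabla_x,\quad X_2=\partial_\theta,\quad X_3=n^\perp\cdot\nabla_x,$$
$$Q=X_2X_1C+X_3C. \tag{1.1}$$
We prove the following.

- In the plane, interior turns are absent for every $A$ if and only if $Q\equiv0$ and $C$ is $\pi$-periodic in $\theta$. If $Q\not\equiv0$, they occur for every $A$, on a nonempty open set of boundary conditions (Theorem 1).
- If, in the plane, $C=o(|x|)$, then for any fixed $A$ they are absent if and only if $C$ is a $\pi$-periodic function of $\theta$ alone. The growth condition is sharp (Theorem 2).
- If, in the plane, $C=C(x)$, then corners obey an explicit inequality that involves neither $A$ nor the size of $\nabla C$ (Theorem 3).
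- In dimension $d\ge3$, for any fixed $A$, interior turns are absent if and only if $C$ is constant (Theorem 4).

Section 2 discusses the meaning of these results for image processing, and Section 3 states the problem. Section 4 applies the Pontryagin maximum principle (PMP). Section 5 gives sufficient conditions for global optimality. The theorems are proved in Sections 6–8.

## 2. Application in image processing

In vessel tracking one usually takes $A=\xi C$, where $\xi>0$ is constant and $C$ is a bounded function computed from the image [4], [7]. Interior turns, called keypoints in those papers, are valued because they tend to fall at bifurcations.

By Theorem 2, every smooth cost of this kind that depends on position produces keypoints for some boundary conditions. A keypoint alone is therefore not evidence of a bifurcation. On the other hand, Theorems 1 and 4 give a way to exclude interior keypoints in any dimension: put the image data into $A$ and keep $C$ constant.

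## 3. Statement of the problem

Let $d\ge2$ and $\mathbb M=\mathbb R^d\times S^{d-1}$, with points $q=(x,n)$. For $d=2$ we write $q=(x,\theta)$ and identify $\mathbb M$ with $\mathrm{SE}(2)$. Throughout the paper,
$$A,C\in C^\infty(\mathbb M),\qquad C>0,\qquad A_0:=\inf A>0 .$$
We consider the problem
$$\dot x=\frac{u_1}{A(q)}\,n,\qquad \dot n=\frac{u_2-(u_2\cdot n)n}{C(q)},\qquad u_1\ge0,\quad u_1^2+|u_2|^2\le1, \tag{3.1}$$
$$q(0)=q_0,\qquad q(T)=q_1,\qquad T\to\min ,$$
with measurable controls $(u_1,u_2)\in\mathbb R\times\mathbb R^d$. Equivalently, we minimize $\int\sqrt{A^2|\dot x|^2+C^2|\dot n|^2}\,dt$ over forward motions. The case $d=2$, $A=C=1$ is the problem of [5]. *Optimal* always means globally optimal.

Any two states can be joined by a rotation, a segment and another rotation. The sets of admissible velocities are compact and convex. Trajectories of bounded duration from a given point stay in a compact set, because $A_0>0$. Hence optimal trajectories exist by Filippov's theorem [9].

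**Definition 1.** An *interior turn* of a trajectory $q:[0,T]\to\mathbb M$ is a maximal interval $[t_1,t_2]$ on which $x$ is constant, with $0<t_1<t_2<T$. Its *angle* $\delta$ is the length of the curve $n|_{[t_1,t_2]}$ on the unit sphere.

## 4. Pontryagin maximum principle

Write a covector as $\lambda=(p,\omega)$, with $p\in\mathbb R^d$ and $\omega\perp n$. Put $h=p\cdot n$ and $h_+=\max(h,0)$. The Pontryagin function and its maximum are
$$H_u=\frac{u_1h}{A}+\frac{u_2\cdot\omega}{C},\qquad H=\sqrt{\frac{h_+^2}{A^2}+\frac{|\omega|^2}{C^2}} .$$
By the PMP [9], an optimal trajectory has a lift $\lambda(t)\neq0$ that solves the Hamiltonian system of $H_{u(t)}$ and satisfies $H_{u(t)}=H\equiv\mathrm{const}\in\{0,1\}$.

### 4.1. Abnormal case $H=0$

Here $\omega\equiv0$ and $u_1h=0$ almost everywhere. At almost every time with $u_1>0$ we have $h=0$, and the equation for $\omega$ becomes $0=-u_1p/A$. This contradicts $\lambda\ne0$. Thus $x$ is constant along abnormal trajectories.

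### 4.2. Normal case $H=1$

The maximizing control is $u_1=h_+/A$, $u_2=\omega/C$. Normal extremals are the solutions, on the level $G=1/2$, of the Hamiltonian system of
$$G=\frac{H^2}{2}=\frac{h_+^2}{2A^2}+G_0,\qquad G_0=\frac{|\omega|^2}{2C^2}.$$
The differential $dG$ is locally Lipschitz. Therefore normal extremals are of class $C^1$, and each is determined by any one of its points. In particular, *an optimal trajectory with nonconstant $x$ is of class $C^1$.*

If $h>0$ on an interval, the trajectory determines its normal lift. Indeed, on that interval $h=A^2|\dot x|$ and $\omega=C^2\dot n$. The equation for $\dot\omega$ consists of the term $-hA^{-2}(p-hn)$ and terms depending only on $q,h,\omega$, so it determines $p$.

### 4.3. Rotations

We have $dG=dG_0$ wherever $h\le0$. Call a solution of the Hamiltonian system of $G_0$ on the level $G_0=1/2$ a *rotation solution*. It is a normal extremal as long as $h\le0$.

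Along a rotation solution, $x$ is constant and $n$ follows a geodesic of the metric $C(x,\cdot)^2|dn|^2$, independently of $p$. If a prime denotes differentiation with respect to the standard arc length $\varphi$ of $n$, then
$$p'=\nabla_xC. \tag{4.1}$$
For $d=2$, let $s=\pm1$ be the sign of $\dot\theta$. Then $p_\theta=s\nabla_xC$ and $h_\theta=p\cdot n^\perp+sX_1C$. One more differentiation gives
$$h_{\theta\theta}+h=sQ. \tag{4.2}$$

On an interior turn of an optimal trajectory we have $h\le0$. By maximality of the interval, $h(t_1)=h(t_2)=0$. The corresponding rotation solution cannot have $h=0$ for all time: it would then be the whole extremal, and $x$ would be constant.

Conversely, call an arc of a rotation solution a *simple turn* if $h<0$ inside it and $h$ has simple zeros at both ends. The normal extremal containing such an arc has $h>0$ just before and just after it. So the arc is an interior turn of this extremal.

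The next lemma takes the place of the shortcut argument of [4], [5].

**Lemma 4.1.** *Suppose that an optimal trajectory has an interior turn at $x_0$, during which $n$ moves along a great circle. If $C(x_0,-n)=C(x_0,n)$ for all $n$, then $\delta<\pi$.*

*Proof.* If $\delta\ge\pi$, replace the first semicircle of the turn by the complementary semicircle of the same great circle. The two have the same endpoints and take the same time. The new trajectory is thus optimal, and its position is nonconstant. But $\dot n$ reverses its direction at $t_1>0$, which contradicts $C^1$ regularity. ∎

## 5. Optimality of extremals

The Hamiltonian $G$ is not twice differentiable at the ends of a turn. We therefore use the classical method of quadratic verification functions in a form that needs only a Lipschitz differential.

Work in a chart. Let $(q(t),\lambda(t))$ be a normal extremal on an interval $J$. Take a competing trajectory with the same endpoints and duration $\sigma|J|$, where $\sigma\le1$. Rescale its time linearly to obtain a curve $\gamma$ on $J$, and put $z=\gamma-q$. For every covector $\mu$,
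$$\langle\mu,\dot\gamma\rangle\le\sigma H(\gamma,\mu)\le\frac{\sigma^2}2+G(\gamma,\mu).$$
For a Lipschitz function $K(t)$, put
$$W=\langle\lambda,z\rangle-\tfrac12K|z|^2,\qquad R=G(q+z,\lambda-Kz)-G(q,\lambda)-G_q\cdot z+KG_\lambda\cdot z,$$
where $G_q$ and $G_\lambda$ are evaluated on the extremal. Since $\dot\lambda=-G_q$, $\dot q=G_\lambda$ and $\langle\lambda,G_\lambda\rangle=2G=1$, we get
$$\dot W=-G_q\cdot z+\langle\lambda-Kz,\dot\gamma-G_\lambda\rangle-\tfrac12\dot K|z|^2\le\tfrac12(\sigma^2-1)+R-\tfrac12\dot K|z|^2 .$$
The function $W$ vanishes at both ends of $J$, so
$$(1-\sigma^2)|J|\le\int_J\bigl(2R-\dot K|z|^2\bigr)\,dt. \tag{5.1}$$
If $|K|\le1$ and $dG$ is $L$-Lipschitz on a convex set containing the points involved, Taylor's formula gives
$$2R\le2L|z|^2. \tag{5.2}$$

**Lemma 5.1.** *Every point $(q_*,\lambda_*)\in\{H=1\}$ has a neighbourhood $V$ in $\{H=1\}$ and a number $T_*>0$ with the following property. A normal extremal that starts in $V$ and has duration at most $T_*$ projects to the unique optimal trajectory between its endpoints.*

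*Proof.* Choose a chart containing a closed ball $B$ of radius $1/2$ centred at $q_*$. Let $L$ be a Lipschitz constant of $dG$ on $B\times\{|\lambda-\lambda_*|\le2\}$, and put $\Lambda=2L+1$.

Choose $V$ and $T_*\le1/\Lambda$ so small that, up to time $T_*$, all admissible trajectories from the projection of $V$ stay in $B$, and all extremals from $V$ satisfy $|\lambda-\lambda_*|\le1$. With $K=\Lambda t$, inequalities (5.1) and (5.2) give $(1-\sigma^2)|J|\le-\int_J|z|^2dt$. Hence $\sigma=1$ and $z\equiv0$. ∎

**Lemma 5.2.** *Suppose that a rotation solution at $x_0$ satisfies $h=h'=0$ and $h''>0$ at some moment. Then there are optimal trajectories with an interior turn at $x_0$ of arbitrarily small angle. Moreover, for all $(q_0,q_1)$ in a nonempty open subset of $\mathbb M\times\mathbb M$, the optimal trajectory is unique and has an interior turn.*

*Proof.* Let the moment be $\varphi=0$, and apply Lemma 5.1 to the corresponding point of $\{H=1\}$. Replace $p(0)$ by $p(0)-\varepsilon n(0)$. By (4.1), the function $h$ becomes
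$$h_\varepsilon(\varphi)=h(\varphi)-\varepsilon\, n(0)\cdot n(\varphi).$$
We have $h_\varepsilon(0)=-\varepsilon$ and $h_\varepsilon'(0)=0$. For small $\varepsilon>0$, the derivative $h_\varepsilon''$ has a positive lower bound on a fixed interval about $0$. So $h_\varepsilon$ has two simple zeros, which tend to $0$ with $\varepsilon$ and bound a simple turn. Prolong this turn slightly in both directions as a normal extremal. For small $\varepsilon$ the result is optimal by Lemma 5.1.

Now let $O\subset V\times(0,T_*)$ be the set of initial points and durations $T$ for which
$$h(0)>0,\qquad h(T)>0,\qquad \min_{[0,T]}h<0.$$
This set is open and, as just shown, nonempty. Each of its points gives a unique optimal trajectory with an interior turn. The map $O\to\mathbb M\times\mathbb M$ that assigns the endpoints is continuous. It is injective, because the endpoints determine the trajectory and the trajectory determines its lift (§4.2). Both manifolds have dimension $2\dim\mathbb M$, so the image is open by invariance of domain. ∎

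**Lemma 5.3.** *Let $d=2$. Suppose that a simple turn $q|_{[0,T]}$ is the unique optimal trajectory between its endpoints. Then its prolongation $q|_{[-\varepsilon,T+\varepsilon]}$ as a normal extremal is optimal for all small $\varepsilon>0$.*

*Proof.* Otherwise there are rescaled competitors $\gamma_\varepsilon$ with $\sigma_\varepsilon<1$ for a sequence $\varepsilon\to0$. They are admissible trajectories, lie in a compact set and are uniformly Lipschitz. By convexity of the velocity sets, any uniform limit is an admissible trajectory from $q(0)$ to $q(T)$ of duration $T$. It must equal $q$. Hence $\gamma_\varepsilon$ and $q$ become uniformly close.

Lift both curves to the universal cover and use the coordinates $(x,\rho)$, where $\rho=\int_0^\theta C(x,\phi)\,d\phi$. In these coordinates
$$G=\tfrac12\lambda_\rho^2+\frac{h_+^2}{2A^2}.$$
Let $L$ be a Lipschitz constant of $dG$ on a compact convex neighbourhood of the extremal. Put $\Lambda=2L+1$, fix $b>0$ with $2b<\min(T,1/\Lambda)$, and for $\varepsilon<b$ define
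$$K(t)=\begin{cases}\Lambda(t-b),&t\le b,\\ 0,&b\le t\le T-b,\\ \Lambda(t-T+b),&t\ge T-b.\end{cases}$$
On the two outer intervals the integrand in (5.1) is nonpositive by (5.2). On the middle interval, $h$ has a negative upper bound along the extremal. For small $\varepsilon$ we therefore have $h<0$ also at $(q+z,\lambda)$. Thus $G=\lambda_\rho^2/2$ near both points, and $R=0$. Now (5.1) gives $\sigma_\varepsilon\ge1$, a contradiction. ∎

## 6. Planar costs without interior turns

In this section $d=2$.

### 6.1. The criterion

Consider the form $\eta=C\,d\theta-(X_1C)\,n^\perp\cdot dx$. Along admissible trajectories it equals $C\,d\theta$. Cartan's formula and the relation $[X_1,X_3]=0$ give
$$i_{X_2}d\eta=-Q\,n^\perp\cdot dx,\qquad d\eta(X_1,X_3)=-X_1^2C. \tag{6.1}$$
If $Q\equiv0$, then $d\eta=-(X_1^2C)\,dx_1\wedge dx_2$. This form is closed, so its coefficient does not depend on $\theta$. Thus
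$$Q\equiv0\quad\Longrightarrow\quad X_1^2C=f(x),\qquad d\eta=-f(x)\,dx_1\wedge dx_2 . \tag{6.2}$$

**Theorem 1.** *Let $d=2$ and $x_0\in\mathbb R^2$.*

1. *If $Q(x_0,\cdot)\not\equiv0$, then for every $A$ there are optimal trajectories with an interior turn at $x_0$ of arbitrarily small angle. For a nonempty open set of boundary conditions, the optimal trajectory is unique and has an interior turn.*
2. *If $Q(x_0,\cdot)\equiv0$, then every interior turn of an optimal trajectory at $x_0$ has angle $\pi$. If also $C(x_0,\cdot)$ is $\pi$-periodic, there are no such turns.*
3. *Suppose that $Q\equiv0$ on $\mathbb M$ and $C(x_0,\cdot)$ is not $\pi$-periodic. Then some optimal trajectory has an interior turn at $x_0$ whenever $A_0$ is sufficiently large. If $C$ does not depend on $x$, this holds for every $A$.*

*Consequently, optimal trajectories have no interior turns for every $A$ if and only if $Q\equiv0$ and $C$ is $\pi$-periodic in $\theta$.*

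*Proof.* 1. Choose $\theta_0$ with $Q(x_0,\theta_0)\ne0$ and put $s=\operatorname{sign}Q(x_0,\theta_0)$. Choose $p$ so that $h=h_\theta=0$ at $\theta_0$. By (4.2), $h_{\theta\theta}=|Q|>0$ there, and Lemma 5.2 applies.

2. On the turn, $h_{\theta\theta}+h=0$, and $h\not\equiv0$ by §4.3. Hence $h=-k\sin|\theta-\theta(t_1)|$ with $k>0$. Since $h\le0$ on the turn and $h(t_2)=0$, the angle is $\pi$. In the $\pi$-periodic case this contradicts Lemma 4.1.

3. The function $\theta\mapsto\int_\theta^{\theta+\pi}C(x_0,\phi)\,d\phi$ is not constant. Its values at $\theta$ and $\theta+\pi$ have a constant sum. So for some $\theta_0$,
$$I:=\int_{\theta_0}^{\theta_0+\pi}C(x_0,\phi)\,d\phi<\int_{\theta_0-\pi}^{\theta_0}C(x_0,\phi)\,d\phi .$$
By (4.2), the counterclockwise half-turn from $\theta_0$ lifts to a simple turn with $h=-\sin(\theta-\theta_0)$. By Lemma 5.3, it suffices to show that this half-turn is the unique optimal trajectory between its endpoints.

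Assume $A_0\ge1$, and let $m$ be the maximum of $|f|$ on the disc $|x-x_0|\le I$. Take a competitor $\gamma$ of duration $T'\le I$. Its projection is a closed plane curve of length $\ell\le I$, and its lifted final angle is $\theta_0+j\pi$ with $j$ odd.

The radial primitive $\alpha$ of $-f\,dx_1\wedge dx_2$ satisfies $|\alpha|\le m|x-x_0|$ on the disc. By (6.2), the form $\eta-\alpha$ is exact on the universal cover. Therefore
$$\int_\gamma C\,|d\theta|\ \ge\ \Bigl|\int_\gamma\eta\Bigr|=\Bigl|\int_{\theta_0}^{\theta_0+j\pi}C(x_0,\phi)\,d\phi+\int_\gamma\alpha\Bigr|\ \ge\ I-m\ell^2 .$$
Minkowski's inequality now gives
$$T'^2\ \ge\ A_0^2\ell^2+\Bigl(\int_\gamma C\,|d\theta|\Bigr)^2\ \ge\ I^2+(A_0^2-2Im)\,\ell^2 .$$
If $A_0^2>2Im$, then $\ell=0$. Thus $\gamma$ is a rotation of duration at most $I$, and it must be the chosen half-turn. If $C$ does not depend on $x$, then $\alpha=0$, and the same estimate holds with $m=0$ for every $A_0>0$. ∎

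**Remark 1.** When $Q\equiv0$ and $C$ is $\pi$-periodic, the structure found in [4], [5] persists for every $A$. An optimal trajectory consists of a rotation, an arc with $\dot x\ne0$ in its interior, and another rotation, any of which may be absent. Indeed, $h\ge0$ on the middle arc, so an interior zero of $h$ would be a double zero. By (4.2), the rotation solution through that point would have $h\equiv0$ and would be the whole extremal.

### 6.2. Position-dependent solutions

Let $g\ge0$ be a nonzero smooth function on $\mathbb R^2$ with compact support. Put
$$C(x,\theta)=1+\int_{\mathbb R}|t|\,g(x+tn)\,dt. \tag{6.3}$$
The cost of a rotation is then its angle plus the $g$-mass of the region swept by the longitudinal axis of the car, counted with multiplicity. Integration by parts gives
$$X_1C=-\int_{\mathbb R}\operatorname{sign}(t)\,g(x+tn)\,dt,\qquad X_2X_1C=-\int_{\mathbb R}|t|\;n^\perp\cdot\nabla g(x+tn)\,dt=-X_3C .$$
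So $Q\equiv0$. This weight is $\pi$-periodic and is $O(|x|)$ at infinity. It depends on $x$, since $X_1^2C=2g$. By Theorem 1, it produces no interior turns for any $A$.

**Remark 2.** Regard the axis of the car as a point of the dual projective plane. A rotation traces a pencil of lines, that is, a straight line of the dual plane. By (6.1), the equation $Q\equiv0$ says that these lines are extremals of $\int C\,d\theta$. It is thus a dual form of Hamel's condition [10] in Hilbert's fourth problem. Formula (6.3) is the dual of the Busemann–Pogorelov construction; see [11].

### 6.3. Costs of sublinear growth

The next result is in the spirit of the rigidity theorem for periodic projective metrics in [12]. Its proof adapts the back-projection inversion of the X-ray transform [13].

**Theorem 2.** *Let $d=2$ and $\max_\theta C(x,\theta)=o(|x|)$ as $|x|\to\infty$. Then $Q\equiv0$ if and only if $C$ does not depend on $x$. For any fixed $A$, optimal trajectories have no interior turns if and only if $C$ is a $\pi$-periodic function of $\theta$ alone. Both assertions fail if $o(|x|)$ is replaced by $O(|x|)$.*

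*Proof.* If $C$ does not depend on $x$, then clearly $Q\equiv0$. Conversely, let $Q\equiv0$. By (6.2), the tempered distribution $f=(n\cdot\nabla_x)^2C(\cdot,\theta)$ does not depend on $\theta$. Taking the Fourier transform in $x$ gives
$$\hat f=-(\zeta\cdot n)^2\,\hat C(\cdot,\theta).$$
For $\varepsilon>0$, define
$$N_\varepsilon(x)=\frac1{2\pi}\int_0^{2\pi}\Bigl[\int_{\mathbb R}\frac\varepsilon2e^{-\varepsilon|t|}\,C(x+tn,\theta)\,dt-C(x,\theta)\Bigr]d\theta .$$
The Fourier transform of the bracket is
$$\Bigl(\frac{\varepsilon^2}{\varepsilon^2+(\zeta\cdot n)^2}-1\Bigr)\hat C(\cdot,\theta)=\frac{\hat f}{\varepsilon^2+(\zeta\cdot n)^2}.$$
The mean of $\varepsilon/(\varepsilon^2+(\zeta\cdot n)^2)$ over $\theta$ is $(\varepsilon^2+|\zeta|^2)^{-1/2}$. Hence
$$\hat f=\sqrt{\varepsilon^2+|\zeta|^2}\;\,\varepsilon\hat N_\varepsilon . \tag{6.4}$$

For every $\kappa>0$ there is $b$ with $0<C\le b+\kappa|x|$. It follows that $|\varepsilon N_\varepsilon(x)|\le\varepsilon(b+\kappa|x|)+\kappa$. Therefore
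$$\sup_x\frac{|\varepsilon N_\varepsilon(x)|}{1+|x|}\to0\qquad\text{as }\varepsilon\to0 .$$
For $\chi\in C_c^\infty(\mathbb R^2\setminus\{0\})$, the functions $\sqrt{\varepsilon^2+|\zeta|^2}\,\chi$ remain bounded in the Schwartz space. Pairing (6.4) with $\chi$ and letting $\varepsilon\to0$, we obtain $\langle\hat f,\chi\rangle=0$.

So $\hat f$ is supported at the origin, and $f$ is a polynomial. By (6.2), each function $t\mapsto C(x+tn,\theta)$ is then a polynomial. It is $o(|t|)$, hence constant. Thus $X_1C=0$, and (1.1) gives $X_3C=0$. This proves the first assertion.

The second follows from the first and the three parts of Theorem 1. Example (6.3) proves the last assertion. ∎

## 7. The shape of a corner

Let $d=2$ and $C=C(x)$, while $A$ remains arbitrary. Then $Q=2\,n^\perp\cdot\nabla C$. By Theorem 1, *the points at which optimal trajectories make interior turns are exactly the noncritical points of $C$.* In particular, such a turn never happens at a point where rotating is cheapest.

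Denote by $n_-$ and $n_+$ the directions before and after a turn. The vector $n_+-n_-$ bisects the corner and points into it.

**Theorem 3.** *Let $d=2$ and $C=C(x)$. An interior turn of an optimal trajectory at $x_0$ has angle $\delta<\pi$, and the angle $\psi\in[0,\pi]$ between $\nabla C(x_0)$ and $n_+-n_-$ satisfies*
$$\psi<\frac\pi2,\qquad \tan\psi\le\frac{\delta+\sin\delta}{\delta-\sin\delta}\,\tan\frac\delta2 . \tag{7.1}$$

*Conversely, let $\nabla C(x_0)\ne0$, and let the unit vectors $n_\pm$ make an angle $\delta\in(0,\pi)$ and satisfy (7.1) strictly. Suppose that*
$$\delta\,C(x_0)<(2\pi-\delta)\min\bigl\{C(x):|x-x_0|\le\pi C(x_0)/A_0\bigr\}. \tag{7.2}$$
*Then some optimal trajectory has an interior turn at $x_0$ from $n_-$ to $n_+$.*

*Proof.* Lemma 4.1 gives $\delta<\pi$. After an isometry of the plane, the turn goes counterclockwise from $\theta=-a$ to $\theta=a$, where $a=\delta/2$. Then $n_+-n_-=(0,2\sin a)$.

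Write $\nabla C(x_0)=(g_1,g_2)\ne0$. By (4.1), $p(\theta)=p(0)+\theta\,\nabla C(x_0)$. The conditions $h(\pm a)=0$ determine $p(0)$ and give
$$h(\theta)=g_1(\theta\cos\theta-a\cot a\,\sin\theta)+g_2(\theta\sin\theta-a\tan a\,\cos\theta), \tag{7.3}$$
$$h_\theta(\pm a)=-g_1\frac{\delta-\sin\delta}{2\sin a}\pm g_2\frac{\delta+\sin\delta}{2\cos a}.$$
Since $h\le0$, we have $h_\theta(-a)\le0\le h_\theta(a)$. These two inequalities force $g_2>0$ and are equivalent to (7.1), because $\tan\psi=|g_1|/g_2$.

Conversely, take the rotation solution (7.3). The strict form of (7.1) means that $h_\theta(-a)<0<h_\theta(a)$. Consider $w=h/\cos\theta$ as a function of $r=\tan\theta$. By (4.2),
$$w_{rr}=2\cos^3\theta\;\,n^\perp\cdot\nabla C(x_0),$$
which has at most one zero for $|\theta|\le a$. The function $w$ vanishes at both ends and is negative just inside them. If it were nonnegative at an interior point, it would have three critical points, and $w_{rr}$ would have two zeros. Hence (7.3) is a simple turn.

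By Lemma 5.3, it remains to show that this rotation is the unique optimal trajectory between its endpoints. A competitor of duration at most $\delta C(x_0)$ stays in the disc in (7.2). If its position is nonconstant, it traces a closed curve, so its directions cannot lie in an open half-circle. Its lifted angle then has range at least $\pi$ and net increment $\delta$ modulo $2\pi$. The total variation of the angle is therefore at least $2\pi-\delta$, which is impossible by (7.2). Among rotations on the spot, the given one is clearly the unique fastest. ∎

**Remark 3.** The tip of a corner thus points towards lower cost. Let $C=1+\varepsilon c(x)$, where $c$ is smooth and bounded and $\nabla c(x_0)\ne0$. For any fixed $\delta<\pi$, condition (7.2) holds when $\varepsilon>0$ is small. Every corner satisfying (7.1) strictly is then realized, so the bound in (7.1) cannot be lowered. Taking $\psi=0$, we see that arbitrarily small perturbations of the uniform cost create interior turns of any prescribed angle in $(0,\pi)$.

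## 8. Higher dimensions

The position-dependent family (6.3) has no analogue for $d\ge3$.

**Theorem 4.** *Let $d\ge3$ and fix $A$. Optimal trajectories have no interior turns if and only if $C$ is constant. If $C$ is not constant, then for a nonempty open set of boundary conditions the optimal trajectory is unique and has an interior turn.*

*Proof.* Along a rotation solution, put $\tau=n'$. The geodesic equation of the conformal metric $C(x,\cdot)^2|dn|^2$ is $n''=-n+\nu$, where $\nu$ is the component of the spherical gradient of $\log C(x,\cdot)$ orthogonal to $\tau$. By (4.1),
$$h=p\cdot n,\qquad h'=p\cdot\tau+n\cdot\nabla_xC,\qquad h''=p\cdot(\nu-n)+\beta,$$
where $\beta$ does not depend on $p$.

Suppose that the spherical gradient of $C$ is nonzero at some point. Since $d\ge3$, we can choose $\tau$ orthogonal to it. Then $n,\tau,\nu$ are nonzero and mutually orthogonal. So some $p$ gives $h=h'=0$ and $h''>0$, and Lemma 5.2 applies.

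Otherwise $C=C(x)$. Rotations then follow great circles, and $h''+h=2\,\tau\cdot\nabla C$. If $\nabla C\ne0$ at some point, choose $\tau$ along $\nabla C$, then $n\perp\tau$, and then $p$ with $h=h'=0$. Again Lemma 5.2 applies.

Finally, let $C$ be constant. On an interior turn of an optimal trajectory, $h''+h=0$, and $h\not\equiv0$ by §4.3. Hence $\delta=\pi$, which contradicts Lemma 4.1. ∎

## Conclusion

For smooth positive weights with $\inf A>0$, we have obtained the following results on interior turns of optimal trajectories:

- a necessary and sufficient condition on $C$ for their absence in the plane for every $A$ (Theorem 1);
- a complete classification for each fixed $A$ when $d=2$ and $C=o(|x|)$, with examples showing that this growth condition is sharp (Theorem 2);
- a sharp law for the shape of corners when $d=2$ and $C=C(x)$ (Theorem 3);
- a complete classification for each fixed $A$ when $d\ge3$ (Theorem 4).

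For a fixed $A$, one planar case of the classification is left undecided: $Q\equiv0$, the weight $C$ is neither $\pi$-periodic nor $o(|x|)$, and $A_0$ is not large. Only turns of angle exactly $\pi$ can occur in that case.

## References

1. L. E. Dubins, On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents, *Amer. J. Math.* **79** (1957), 497–516.
2. J. A. Reeds, L. A. Shepp, Optimal paths for a car that goes both forwards and backwards, *Pacific J. Math.* **145** (1990), 367–393.
3. Yu. L. Sachkov, Cut locus and optimal synthesis in the sub-Riemannian problem on the group of motions of a plane, *ESAIM Control Optim. Calc. Var.* **17** (2011), 293–321.
4. R. Duits, S. P. L. Meesters, J.-M. Mirebeau, J. M. Portegies, Optimal paths for variants of the 2D and 3D Reeds–Shepp car with applications in image analysis, *J. Math. Imaging Vision* **60** (2018), 816–848; arXiv:1612.06137.
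5. A. P. Mashtakov, Time minimization problem on the group of motions of a plane with admissible control in a half-disc (in Russian), arXiv:2105.00232.
6. A. Mashtakov, Yu. Sachkov, Time-optimal problem in the roto-translation group with admissible control in a circular sector, *Mathematics* **11** (2023), 3931.
7. N. van den Berg, B. Smets, G. Pai, J.-M. Mirebeau, R. Duits, Geodesic tracking via new data-driven connections of Cartan type for vascular tree tracking, arXiv:2208.11004.
8. L. Vis, M. Pisarenco, B. M. N. Smets, F. van der Sommen, R. Duits, Sub-Riemannian snakes on the projective line bundle with applications to segmentation of SEM images, arXiv:2604.11254.
9. A. A. Agrachev, Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer, 2004.
10. G. Hamel, Über die Geometrieen, in denen die Geraden die Kürzesten sind, *Math. Ann.* **57** (1903), 231–264.
11. A. Papadopoulos, On Hilbert's fourth problem, arXiv:1312.3172.
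12. J.-C. Álvarez Paiva, J. Barbosa Gomes, Periodic solutions of Hilbert's fourth problem, arXiv:1809.02783.
13. S. Helgason, *The Radon Transform*, 2nd ed., Birkhäuser, 1999.
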